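# Sharing One Maximal Leakage Mechanism Among $m$ Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a maximal leakage constraint, Hamming distortion is minimized by disclosing the most likely symbols, so analysts with different priors want different mechanisms. We ask how well one mechanism can serve $m$ analysts when its output alphabet is unrestricted and each analyst may remap the output using their own prior. We measure the fraction of their individually optimal accuracy (one minus distortion) that can be guaranteed to all of them. In the worst case, this fraction is $1$ for two priors and $5/6$ for three. For $m$ priors on $n$ symbols and leakage $0\le\gamma\le\log n$, we show that it exceeds $1-1/e$ by an amount of order $m^{-1/3}+e^{-\gamma}+e^{\gamma}/n$. The last two terms are sharp up to absolute constants, and the first up to a power of $\log m$.

## I. Introduction

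Can one private release satisfy readers who disagree about the data? A curator usually publishes once, while the analysts who use the release bring different background knowledge to it. Publishing separately for each of them would consume more privacy. It is therefore useful to know how much utility they lose by sharing.

We study this question with maximal leakage [2] as the privacy measure and Hamming distortion as the utility measure. Saeidian, Cervia, Oechtering and Skoglund [1] solved the problem for one prior: at leakage $\gamma$, it is optimal to disclose the $e^\gamma$ most likely symbols. For a set of priors, they argue that each prior may be sorted separately, because leakage does not depend on labels. This would make a set of priors no harder than its hardest member. The argument fails for a common mechanism whose output is used directly as the estimate (Example 1). It does, however, suggest a natural model, since an analyst is free to remap the *output*. We ask two questions about this model:

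- For how many priors does remapping recover the formula of [1]?
- Beyond that number, how does the loss depend on the number of priors, the alphabet size and the leakage?

The answer to the first question is two. For the second, let $\rho$ be the fraction of the individually optimal accuracy that one mechanism can guarantee to any $m$ priors. We prove that $\rho-(1-1/e)$ has order $m^{-1/3}+e^{-\gamma}+e^\gamma/n$, up to a power of $\log m$ in the first term. The upper bound uses uniform priors on random sets. Most of the work lies in showing that no other family of priors is substantially worse.

Remapping by Bayesian users was studied under differential privacy by Ghosh, Roughgarden and Sundararajan [3], who found one mechanism for a counting query that is optimal for all such users. Minimax users are treated in [4], and sets of priors under differential privacy and Hamming distortion in [5]. Liu et al. [6] characterized the least maximal leakage of zero-error source coding by a fractional chromatic number, and our set-valued mechanisms follow their use of fractional colorings. The constant $1-1/e$ comes from a classical calculation in maximum coverage [7], which also appears in channel coding [8]. Improvements on it for structured set systems are given in [9]. Our contribution is the distance from this constant.

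The closest work in technique concerns cuts in hypergraphs with $m$ edges. Apart from two-part cuts with edges of size two or three, Conlon, Fox, Kwan and Sudakov [10] showed that a random cut can be beaten by a fraction $\Omega(m^{-4/9})$ of the edges. They also gave random examples with advantage $O(m^{-1/3})$. Räty and Tomon [11] obtained $m^{-2/5-o(1)}$ for certain numbers of parts. Janzer and Portier [12] obtained $m^{-1/3-\varepsilon}$ when the edge size is large in terms of $\varepsilon$.

Our problem requires a different inequality, with arbitrary weights, growing edge sizes and prescribed marginal probabilities. We borrow the use of matchings and the deletion of heavy vertices from [10], and the use of a negative eigenspace from [11]. From [12] we borrow the ideas of making a Gaussian perturbation depend on a second source of randomness and of bounding its error by squared correlations. The additional step is a spectral decomposition of the tensor of triple intersections (Lemma 10), which keeps the loss polylogarithmic.

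Section II sets up the problem, and Section III treats two and three priors. Section IV proves the main theorem from a hypergraph inequality, which is established in Section V. Section VI concludes.

## II. Preliminaries and Notation

### A. Maximal Leakage and Hamming Distortion

The data $X$ takes values in $[n]$. A mechanism $P$ is a channel from $[n]$ to an arbitrary finite alphabet. Its maximal leakage is [2]
$$\mathcal L(P)=\log\sum_y\max_{x\in[n]}P(y\mid x),$$
with natural logarithms. Fix $0\le\gamma\le\log n$, put $K=e^\gamma$, and let $\mathcal S_\gamma$ be the set of mechanisms with $\mathcal L(P)\le\gamma$.

An analyst with prior $\pi$ may apply any map from outputs to $[n]$. The smallest resulting expected Hamming distortion is $1-U(P,\pi)$, where
$$U(P,\pi)=\sum_y\max_x\pi_xP(y\mid x)$$
is the *accuracy*. Call $S_t=\{x:\pi_x>t\}$, $t\ge0$, the *level sets* of $\pi$. By [1, Sec. III] and the data processing inequality,
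$$h_\gamma(\pi):=\max_{P\in\mathcal S_\gamma}U(P,\pi)=\int_0^\infty\min\{|S_t|,K\}\,dt.\tag{1}$$
This is the sum of the $\lfloor K\rfloor$ largest probabilities, plus $K-\lfloor K\rfloor$ times the next one.

### B. Sets of Priors

For a finite set $\Pi$ of priors, define
$$D(\gamma,\Pi)=\inf_{P\in\mathcal S_\gamma}\max_{\pi\in\Pi}\bigl(1-U(P,\pi)\bigr),\qquad D_0(\gamma,\Pi)=\max_{\pi\in\Pi}\bigl(1-h_\gamma(\pi)\bigr).$$
In [1, Sec. IV-C], $D_0$ is stated to be the min-max distortion without remapping. In general it is only a lower bound.

**Example 1.** Let $\gamma=0$ and $\Pi=\{(0.9,0.1),(0.1,0.9)\}$, so that $D_0=0.1$. The output is independent of $X$. If it is used directly as the estimate, the distortions under the two priors sum to $1$, and one of them is at least $1/2$.

Our main quantity compares each analyst with their own optimum:
$$\rho(m,n,\gamma)=\inf_{1\le|\Pi|\le m}\ \sup_{P\in\mathcal S_\gamma}\ \min_{\pi\in\Pi}\frac{U(P,\pi)}{h_\gamma(\pi)},\qquad \rho_m=\inf_{n,\gamma}\rho(m,n,\gamma).$$
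We allow priors with zero entries. The ratio is continuous in $\pi$, uniformly in $P$, so requiring full support would not change $\rho$.

### C. Mechanisms as Random Sets

Call a random set $R\subseteq[n]$ *admissible* if $\mathbb P(x\in R)\le1/K$ for every $x$. Throughout, a maximum over the empty set is zero.

**Lemma 2.**

(a) *For every $P\in\mathcal S_\gamma$, there is an admissible $R$ with $U(P,\pi)\le K\,\mathbb E\max_{x\in R}\pi_x$ for all $\pi$.*

(b) *For every admissible $R$, there is $P\in\mathcal S_\gamma$ with $U(P,\pi)\ge K\,\mathbb E\max_{x\in R}\pi_x$ for all $\pi$.*

*Proof.* (a) Put $\mu_y=\max_xP(y\mid x)$. Choose $y$ with probability $\mu_y/K$, draw $u$ uniformly from $[0,\mu_y]$, and let $R=\{x:P(y\mid x)>u\}$. With the remaining probability let $R=\emptyset$. Then $\mathbb P(x\in R)=1/K$. If $x_y$ maximizes $\pi_xP(y\mid x)$, then
$$K\,\mathbb E\max_{x\in R}\pi_x\ge\sum_y\pi_{x_y}P(y\mid x_y)=U(P,\pi).$$

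(b) Enlarge $R$ at random so that $\mathbb P(x\in R)=1/K$ for all $x$. Take the outputs to be subsets of $[n]$, with $P(A\mid x)=K\,\mathbb P(R=A)\mathbf 1(x\in A)$. The rows sum to $1$, the column maxima sum to at most $K$, and the accuracy is $K\,\mathbb E\max_{x\in R}\pi_x$. ∎

To handle noninteger $K$, identify the symbols with consecutive intervals of length $1/K$ in $\Omega=[0,n/K)$, and let $\nu$ be Lebesgue measure. Call a random finite set $R\subset\Omega$ admissible if $\mathbb E|R\cap B|\le\nu(B)$ for all Borel sets $B$. The symbols that it meets then form an admissible subset of $[n]$.

Since $\mathbb E\max_{x\in R}\pi_x=\int_0^\infty\mathbb P(R\cap S_t\ne\emptyset)\,dt$, Lemma 2(b) and (1) give $U(P,\pi)\ge\alpha h_\gamma(\pi)$ whenever
$$\mathbb P(R\cap S\ne\emptyset)\ge\alpha\min\{\nu(S),1\}\quad\text{for every level set }S\text{ of }\pi.\tag{2}$$

The *core* of $\pi$ is the set of measure $1$ formed by its $\lfloor K\rfloor$ most likely symbols and a part of the next one, with ties broken arbitrarily. Every level set either lies in the core or contains it. It therefore suffices to verify the inequality in (2) for Borel subsets of the core.

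## III. Two or Three Priors

In this section, we find the point at which remapping stops being enough.

**Proposition 3.** *We have $\rho_2=1$ and $\rho_3=5/6$.*

*Proof. Lower bound.* Let $C_1,C_2,C_3$ be the cores. The *type* of a point is the set of indices of the cores containing it. Let $a_J$ be the measure of the points of type $J$. We will select a random collection of nonempty types, containing $J$ with probability $a_J$, and put one uniform point of each selected type in $R$. Such an $R$ is admissible.

Set $u=a_{12}+a_{13}+a_{23}+a_{123}-1$. Each core has measure $1$, so
$$a_1=a_{23}-u,\qquad a_2=a_{13}-u,\qquad a_3=a_{12}-u.$$
Use the following probabilities, and the symmetric ones for the other collections of each form.

| Collection | If $u\le0$ | If $u>0$ |
|---|---|---|
| $\{123\}$ | $a_{123}$ | $a_{123}$ |
| $\{12,3\}$ | $a_{12}$ | $a_3$ |
| $\{1,2,3\}$ | $-u$ | $0$ |
| $\{12\}$ | $0$ | $u/3$ |
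| $\{12,13\}$ | $0$ | $u/3$ |

In both cases the probabilities sum to $1$, and type $J$ is selected with probability $a_J$.

If $u\le0$, every core receives exactly one point, which is uniform on that core. Thus (2) holds with $\alpha=1$. Two priors fall under this case: taking $C_3=C_2$ gives $u=0$.

If $u>0$, a core receives two points only from a collection of the last form. Given that a type $J\ni i$ is selected, a second point therefore lies in $C_i$ with probability at most $1/3$, because $a_{12},a_{13},a_{23}\ge u$. For $S\subseteq C_i$, with $0/0=0$, this gives
$$\mathbb P(R\cap S\neq\emptyset)\ge\mathbb E\frac{|R\cap S|}{|R\cap C_i|}\ge\frac56\,\nu(S).$$

*Upper bound.* Take $n=3$, $K=2$, and the three uniform priors on pairs, each of which has $h_\gamma=1$. A set of $j$ symbols meets at most a fraction $(1+j)/3$ of the pairs, and an admissible $R$ has $\mathbb E|R|\le3/2$. By Lemma 2(a), the average of the three accuracies is at most $5/6$. ∎

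## IV. A Set of $m$ Priors

We now turn to an arbitrary number of priors.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $m,n\ge2$ and $0\le\gamma\le\log n$,*
$$c_1\left(\frac{m^{-1/3}}{(\log m)^{8/3}}+e^{-\gamma}+\frac{e^\gamma}{n}\right)\le\rho(m,n,\gamma)-\Bigl(1-\frac1e\Bigr)\le c_2\left(\Bigl(\frac{\log m}{m}\Bigr)^{1/3}+e^{-\gamma}+\frac{e^\gamma}{n}\right).$$

We prove the upper bound first. For the lower bound, it suffices to obtain each of the three terms separately.

### A. A Hard Set of Priors

We may assume that $m$, $K$ and $n/K$ exceed a large absolute constant, since otherwise the upper bound follows from $\rho\le1$. Put
$$b=\lceil K/m\rceil,\quad k=\lfloor K/b\rfloor,\quad L=\lceil(m/\log m)^{1/3}\rceil,\quad N=\min\{\lfloor n/b\rfloor,kL\},\quad p=k/N,$$
and let $\eta=1/L+1/K+K/n$. Then
$$N\le m^2,\qquad \frac1k\le\frac2m+\frac2K,\qquad\frac1L\le p\le\frac1L+\frac{2K}{n}.$$
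In particular, $p$ and $1/k$ are $O(\eta)$.

Fix $N$ disjoint blocks of $b$ symbols each. Choose $A_1,\dots,A_m$ independently and uniformly among the sets of $k$ blocks. A fixed set of $j\le2/p$ blocks misses $A_i$ with probability
$$\prod_{s=0}^{j-1}\Bigl(1-\frac{k}{N-s}\Bigr)\ge\Bigl(1-\frac{p}{1-2/k}\Bigr)^j\ge e^{-pj}-O(\eta).$$
There are at most $(N+1)^{2L}$ such sets. By Hoeffding's inequality and a union bound, we can fix the $A_i$ so that, for each such set, the fraction of the $A_i$ that it misses is within $O(\sqrt{L\log m/m})=O(1/L)$ of its expectation.

The tangent to $1-e^{-u}$ at $u=1$ is $1-2/e+u/e$. Hence every set of $j$ blocks meets at most a fraction
$$1-\frac2e+\frac{pj}{e}+O(\eta)\tag{3}$$
of the $A_i$. This also holds for $j>2/p$, where the tangent exceeds $1$.

Let $\pi^i$ be uniform on the $bk\le K$ symbols of $A_i$, so that $h_\gamma(\pi^i)=1$. Given $P\in\mathcal S_\gamma$, take $R$ from Lemma 2(a). The expected number of blocks that $R$ meets is at most $Nb/K\le1/p$. Using (3) and $K/(bk)\le1+1/k$, we get
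$$\frac1m\sum_iU(P,\pi^i)\le\frac K{bk}\Bigl(1-\frac1e+O(\eta)\Bigr)\le1-\frac1e+O(\eta).$$
This proves the upper bound.

### B. Mechanisms That Ignore the Priors

Suppose that $\mathbb P(R\cap S\ne\emptyset)=\varphi(\nu(S))$ for every set $S$ of symbols, where $\varphi$ is concave and nondecreasing with $\varphi(0)=0$. Then (2) holds for all priors with $\alpha=\varphi(1)$. We use two admissible sets of this kind.

First, include each symbol independently with probability $1/K$. Then $\varphi(s)=1-(1-1/K)^{Ks}$, and
$$1-\varphi(1)\le e^{-1-1/(2K)}.$$

Second, write $n/K=\lambda=j+f$ with $j=\lfloor\lambda\rfloor$. Draw $j$ independent uniform symbols, and one more with probability $f$. Then $1-\varphi(s)=(1-s/\lambda)^j(1-fs/\lambda)$. This is convex on $[0,\lambda]$, being a product of nonnegative nonincreasing convex functions. Moreover,
$$1-\varphi(1)\le e^{-1-j/(2\lambda^2)}\le e^{-1-K/(4n)}.$$

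These two sets give the terms $e^{-\gamma}$ and $e^\gamma/n$ of the lower bound.

### C. Mechanisms That Use the Priors

For the remaining term, we sample twice as many points as we can afford. We then keep each with probability $1/2$, correlating the decisions so that fewer cores are missed.

Let $E_1,\dots,E_m$ be subsets, called edges, of a finite set $V$. Give them weights $v_i\ge0$ with $\sum_iv_i\le1$. Define
$$F(z)=\sum_iv_i\prod_{a\in E_i}(1+z_a),\qquad\Delta=\max_\zeta\bigl(F(0)-\mathbb EF(\zeta)\bigr),\tag{4}$$
where $\zeta$ ranges over random vectors in $[-1,1]^V$ with mean zero. The maximum exists by compactness.

**Theorem 5.** *Let $\ell\ge\max\{8,\log m\}$ be an integer, and suppose that $|E_i|\le\ell$ for all $i$. Let $W$ be the total weight of the edges with at least four elements. Then, for an absolute constant $c_0>0$,*
$$\Delta\ge c_0Wm^{-1/3}\ell^{-8/3}-e^{-\ell}.$$

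The proof is given in Section V.

**Lemma 6.** *Let $m\ge2$, and let $C_1,\dots,C_m\subseteq\Omega$ have measure $1$. There is an admissible $R$ with $\mathbb P(R\cap C_i=\emptyset)\le1/e-\delta$ for all $i$, where $\delta=c\,m^{-1/3}(\log m)^{-8/3}$ and $c>0$ is absolute.*

*Proof.* By repeating sets and decreasing $c$, we may assume that $m$ is large. The vectors of miss probabilities of admissible sets form a bounded convex subset of $\mathbb R^m$. Apply the minimax theorem to its closure. It then suffices to find, for each probability vector $w$, an admissible $R$ with
$$\sum_iw_i\,\mathbb P(R\cap C_i=\emptyset)\le1/e-2\delta.\tag{5}$$

Let $V$ be a Poisson process on $\Omega$ with intensity $2\nu$. Each $N_i=|V\cap C_i|$ is Poisson with mean $2$. Put $\ell=\lceil\log m\rceil$. If $N_i\le\ell$, set $E_i=V\cap C_i$ and $v_i=w_i2^{-N_i}$. Otherwise set $E_i=\emptyset$ and $v_i=0$.

Given $V$, draw $\zeta$ attaining the maximum in (4). Its law can be chosen to depend only on the finite incidence pattern of $V$ and the $C_i$, so the choice is measurable. Given $\zeta$, put each $a\in V$ in $R$ independently with probability $(1-\zeta_a)/2$. Every point of $V$ is kept with overall probability $1/2$, so $R$ is admissible. Also,
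$$\sum_iw_i\,\mathbb P(R\cap C_i=\emptyset)\le\mathbb E[F(0)-\Delta]+\mathbb P(N_1>\ell).$$
For the Poisson distribution with mean $2$,
$$\mathbb EF(0)\le\mathbb E2^{-N_1}=\frac1e,\qquad\mathbb EW\ge\frac{\mathbb P(N_1=4)}{16}=\frac{e^{-2}}{24},\qquad\mathbb P(N_1>\ell)\le e^{-\ell}\,\mathbb Ee^{N_1}\le\frac{32}{m}.$$
Theorem 5 now gives (5) for large $m$. ∎

We can now finish the proof of Theorem 4. Apply Lemma 6 to the cores of the $m$ priors, and write $\alpha_0=1-1/e$. Let $S\subseteq C_i$ have measure $s\in(0,1]$. By admissibility, $R$ meets $C_i\setminus S$ with probability at most $1-s$. Therefore
$$\frac{\mathbb P(R\cap S\ne\emptyset)}s\ge\mathbb P(R\cap S\ne\emptyset)\ge\alpha_0+\delta-(1-s).$$

A Poisson process $R'$ with intensity $\nu$ is also admissible. The function $(1-e^{-s})/s=\int_0^1e^{-su}\,du$ is convex, with derivative $2/e-1<-1/4$ at $s=1$. Hence
$$\frac{\mathbb P(R'\cap S\ne\emptyset)}s\ge\alpha_0+\frac{1-s}4.$$
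Use $R$ with probability $1/5$ and $R'$ otherwise. The terms in $1-s$ cancel, so (2) holds for all $m$ priors with $\alpha=\alpha_0+\delta/5$. This proves Theorem 4. ∎

**Corollary 7.** *The supremum of $D(\gamma,\Pi)-D_0(\gamma,\Pi)$ over all $n$, $\gamma$ and sets of at most $m$ priors is $0$ for $m=2$ and $1/6$ for $m=3$. For every $m\ge2$, it lies between*
$$\frac1e-c_2\Bigl(\frac{\log m}m\Bigr)^{1/3}\quad\text{and}\quad\frac1e-\frac{c_1\,m^{-1/3}}{(\log m)^{8/3}}.$$

*Proof.* By definition, $1-D\ge\rho_m(1-D_0)$, so $0\le D-D_0\le1-\rho_m$. Conversely, the hard sets in Proposition 3 and Section IV-A have $D_0=0$. For the latter, let $K$ and $n/K$ tend to infinity. ∎

## V. Mean-Zero Perturbations of a Weighted Hypergraph

In this section, we prove Theorem 5. We may assume that $V=\bigcup_iE_i$, so that $|V|\le\ell e^\ell$. Put
$$\Delta_1=\Delta+e^{-\ell},\qquad t=\frac1{18\ell}.$$
For distinct vertices, let $Q_{ab}$ and $T_{abc}$ be the total weights of the edges containing $\{a,b\}$ and $\{a,b,c\}$, respectively. Entries with a repeated index are zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the entrywise inner product and norm of vectors, matrices and tensors. The operator norm is $\|\cdot\|_{\rm op}$, and $\preceq$ is the positive semidefinite order.

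The plan is to make the cubic part of $F$ negative in expectation, and to bound all the other parts by multiples of $\Delta_1$ itself.

### A. Matchings

**Lemma 8.** *Let $B$ be a symmetric nonnegative matrix indexed by $V$, with row sums at most $r$. Then*
$$\sum_iv_i\max_{a\ne b\in E_i}B_{ab}\le8r\Delta.$$

*Proof.* Assume $r>0$, and mark each pair $\{a,b\}$ independently with probability $B_{ab}/(4r)$. Call a marked pair *matched* if it meets no other marked pair. By a union bound, $\{a,b\}$ is matched with probability at least $B_{ab}/(8r)$.

For each matched pair, independently let $\zeta_a=-\zeta_b$ be a uniform sign. Put $\zeta=0$ elsewhere. Given the matching, $\prod_{a\in E_i}(1+\zeta_a)$ has mean $0$ if $E_i$ contains a matched pair, and mean $1$ otherwise. The claim follows from (4). ∎

### B. Gaussian Perturbations

For each $a\in V$, let $p_a,q_a\in\mathbb R^d$ and $M_a\in\mathbb R^{d\times d}$ have norm at most $1$. Define
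$$\Gamma_{ab}=\langle p_a,p_b\rangle+\langle q_a,q_b\rangle+\langle M_a,M_b\rangle$$
and
$$\begin{aligned}B_{ab}={}&\langle p_a,p_b\rangle^2+\langle q_a,q_b\rangle^2+\langle M_a,M_b\rangle^2+\|M_a^\top M_b\|^2\\&+\|M_a^\top p_b\|^2+\|M_aq_b\|^2+\|M_b^\top p_a\|^2+\|M_bq_a\|^2.\end{aligned}\tag{6}$$

**Lemma 9.** *If the matrix (6) has row sums at most $r$, then*
$$t^3\sum_{a,b,c}T_{abc}\,p_b^\top M_aq_c\le\frac{t^2}2\langle Q,\Gamma\rangle+(1+r)\Delta_1.$$

*Proof.* Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
$$\xi_a=p_a^\top g+q_a^\top g'-g^\top M_ag'.$$

*Step 1: clipping.* As in [13], we scale and clip. Let $u_a$ be one of the three signed summands of $\xi_a$, chosen uniformly and independently for each $a$. Since $F$ is multilinear, $\mathbb EF(3tu)=\mathbb EF(t\xi)$. Each $u_a$ has a symmetric law, so clipping the coordinates of $3tu$ to $[-1,1]$ gives a mean-zero vector $\zeta$.

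If $s_j$ are the singular values of $M_a$, then
$$\mathbb E\exp(g^\top M_ag'/2)=\prod_j(1-s_j^2/4)^{-1/2}\le\sqrt{4/3}.$$
The linear summands satisfy the same bound, so $\mathbb Ee^{|u_a|/2}\le3$.

Fix an edge $E_i$, and let $Z=\max_{a\in E_i}|u_a|$. The clipped and unclipped products over $E_i$ agree unless $Z>6\ell$, and both are at most $e^{Z/6}$ in absolute value. Their means therefore differ by at most
$$2e^{-2\ell}\,\mathbb Ee^{Z/2}\le6\ell e^{-2\ell}\le e^{-\ell}.$$
By (4),
$$\mathbb EF(t\xi)-F(0)\ge-\Delta_1.\tag{7}$$

*Step 2: degrees at most three.* We have $\mathbb E\xi_a=0$ and $\mathbb E\xi_a\xi_b=\Gamma_{ab}$. In $\xi_a\xi_b\xi_c$, a term has even degree in both $g$ and $g'$ only if it uses one summand of each kind. Thus degrees one to three contribute
$$\frac{t^2}2\langle Q,\Gamma\rangle-t^3\sum_{a,b,c}T_{abc}\,p_b^\top M_aq_c\tag{8}$$
to the left side of (7).

*Step 3: higher degrees.* Let $\beta_i=\max_{a\ne b\in E_i}B_{ab}$, and let $S\subseteq E_i$ have size $j\ge4$. Expand $\mathbb E\prod_{a\in S}\xi_a$ by choosing a summand for each $a$. Then apply Isserlis' formula, which writes the mean of a product of centered jointly Gaussian variables as a sum over pairings of products of covariances. There are at most $j^{j/2}$ pairings for each of $g$ and $g'$, so we obtain at most $(3j)^j$ terms.

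Each term corresponds to a multigraph on $S$. A vertex carrying $p_a$ has one $g$-link, a vertex carrying $q_a$ has one $g'$-link, and a vertex carrying $M_a$ has one of each. The components are alternating paths and cycles. Up to sign, the term is the product of their values. Every value has modulus at most $1$, and we also have the following bounds.

- A component on two vertices has value $\langle p_a,p_b\rangle$, $\langle q_a,q_b\rangle$ or $\langle M_a,M_b\rangle$. A component on three vertices has value $p_a^\top M_bq_c$. Each has modulus at most $\sqrt{\beta_i}$.
- A path on at least four vertices has, at each end, a vector of the form $M_b^\top p_a$ or $M_bq_a$. Any matrices between them are contractions, so its value has modulus at most $\beta_i$.
- A cycle on at least four vertices has value $\operatorname{tr}(M_a^\top M_bM_{a'}^\top M_{b'}\cdots)$. Its modulus is at most $\|M_a^\top M_b\|\,\|M_{a'}^\top M_{b'}\|\le\beta_i$.

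Since $j\ge4$, there is either a component on at least four vertices or more than one component. Every term therefore has modulus at most $\beta_i$. Moreover,
$$\sum_{j\ge4}\binom\ell j(3jt)^j\le\sum_{j\ge4}(e/6)^j<\frac18.$$
The higher degrees thus contribute at most $\frac18\sum_iv_i\beta_i$, which is at most $r\Delta$ by Lemma 8. Combining this with (7) and (8) proves the lemma. ∎

As a first application, let $\Phi$ be the orthogonal projection onto the negative eigenspace of $Q$. Take $p_a=\Phi e_a$, where $e_a$ is a coordinate vector, and take $q_a=0$ and $M_a=0$. Then $\Gamma=\Phi$, and we may use $r=1$. Lemma 9 gives $-\frac{t^2}2\langle Q,\Phi\rangle\le2\Delta_1$. Since $\operatorname{tr}Q=0$, the positive eigenvalues of $Q$ sum to $-\langle Q,\Phi\rangle$. Consequently,
$$\frac{t^2}2\langle Q,\Gamma\rangle\le2\|\Gamma\|_{\rm op}\,\Delta_1\quad\text{for every }\Gamma\succeq0.\tag{9}$$

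### C. The Tensor of Triples

For $V'\subseteq V$, let $T[V']$ be the restriction of $T$ to $V'\times V'\times V'$. Its *slice* at $a$ is the matrix obtained by fixing the first index to be $a$. Let $\sigma(V')$ be the largest norm of a slice.

**Lemma 10.** *Let $\Lambda=240\,\ell\,t^{-3}\Delta_1$. For every $V'\subseteq V$,*
$$\|T[V']\|^2\le\Lambda\,\sigma(V').$$

*Proof.* Assume $\sigma=\sigma(V')>0$, and put $A=T[V']/\sigma$. Let $G$ be the Gram matrix of the slices of $A$. Its diagonal entries are at most $1$, so its eigenvalues lie in $[0,|V|]$.

*Step 1: choosing a scale.* Let $\Phi_0$ be the spectral projection of $G$ for $[0,2)$, and let $\Phi_j$ be the one for $[2^j,2^{j+1})$, $j\ge1$. At most $1+\log_2|V|\le2\ell$ of them are nonzero.

The tensors $(\Phi_i\otimes\Phi_j\otimes\Phi_k)A$ are orthogonal and sum to $A$. Since $A$ is symmetric, those with $i\le j\le k$ carry at least one sixth of $\|A\|^2$. Grouping them by the middle index, we find $j$ such that
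$$A'=(\Phi_{\le j}\otimes\Phi_j\otimes\Phi_{\ge j})A\quad\text{satisfies}\quad\|A'\|^2\ge\frac{\|A\|^2}{12\ell}.\tag{10}$$
Here $\Phi_{\le j}=\sum_{i\le j}\Phi_i$, and $\Phi_{\ge j}$ is defined similarly. Put $\tau=2^j$. For $a\in V'$, define
$$p_a=\sqrt\tau\,\Phi_je_a,\qquad q_a=\sqrt\tau\,\Phi_{\ge j}e_a,\qquad M_a=(A'_{abc})_{b,c}.$$
Set all three to zero for $a\notin V'$.

*Step 2: checking the hypotheses of Lemma 9.* The Gram matrices of $A'$ along its three indices are
$$G_1=(\langle M_a,M_b\rangle)_{a,b},\qquad G_2=\sum_aM_aM_a^\top,\qquad G_3=\sum_aM_a^\top M_a.$$
Projecting two indices of a tensor can only decrease its Gram matrix along the third. Hence
$$G_1\preceq\Phi_{\le j}G\Phi_{\le j},\qquad G_2\preceq\Phi_jG\Phi_j,\qquad G_3\preceq\Phi_{\ge j}G\Phi_{\ge j}.$$
All three right sides are $\preceq G$, and the first two are $\preceq2\tau I$. In particular, $\|M_a\|^2\le G_{aa}\le1$.

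We also have $\|p_a\|\le\|q_a\|\le1$. This is clear for $j=0$, and follows from $\tau\Phi_{\ge j}\preceq G$ for $j\ge1$. Finally, $\sum_bp_bp_b^\top$ and $\sum_bq_bq_b^\top$ are both $\preceq\tau I$, and $\|\Gamma\|_{\rm op}\le4\tau$.

Now sum (6) over $b$. Each of the terms $\langle p_a,p_b\rangle^2$, $\langle q_a,q_b\rangle^2$, $\|M_a^\top p_b\|^2$ and $\|M_aq_b\|^2$ sums to at most $\tau$. For the other four,
$$\begin{aligned}\sum_b\langle M_a,M_b\rangle^2&=(G_1^2)_{aa}\le2\tau,\\ \sum_b\|M_a^\top M_b\|^2&=\operatorname{tr}(M_a^\top G_2M_a)\le2\tau,\\ \sum_b\|M_b^\top p_a\|^2&=p_a^\top G_2p_a\le2\tau,\\ \sum_b\|M_bq_a\|^2&=q_a^\top G_3q_a\le\tau(\Phi_{\ge j}G\Phi_{\ge j})_{aa}\le\tau.\end{aligned}$$
We may therefore take $r=11\tau$.

*Step 3: comparing gain and cost.* By construction, $p_b^\top M_aq_c=\tau A'_{abc}$ on $V'$, and $\langle A,A'\rangle=\|A'\|^2$. Lemma 9 and (9) give
$$t^3\tau\sigma\|A'\|^2\le8\tau\Delta_1+(1+11\tau)\Delta_1\le20\tau\Delta_1.$$
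The scale $\tau$ cancels. By (10), $\sigma\|A\|^2\le\Lambda$, which is the claim. ∎

### D. Proof of Theorem 5

Fix $\theta>0$, and start with $V'=V$. While $\sigma(V')>\theta$, delete simultaneously all vertices whose slice has norm greater than $\sigma(V')/2$. By Lemma 10, each round deletes at most $4\Lambda/\sigma(V')$ vertices. Each round also at least halves $\sigma(V')$. Summing a geometric series, we end with a partition $V=V'\cup H$ such that
$$|H|\le8\Lambda/\theta,\qquad\|T[V']\|^2\le\Lambda\theta.$$

An edge with at least four elements has at least two in $H$ or at least three in $V'$.

For edges of the first kind, apply Lemma 8 to the indicator matrix of $H\times H$. Their total weight is at most $8|H|\Delta\le64\Lambda\Delta_1/\theta$.

For edges of the second kind, note that $T_{abc}^2\ge\sum_{i:\{a,b,c\}\subseteq E_i}v_i^2$ for distinct $a,b,c$. Their squared weights thus sum to at most $\|T[V']\|^2$. By the Cauchy–Schwarz inequality, their total weight is at most $\sqrt{m\Lambda\theta}$.

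Taking $\theta=(\Lambda\Delta_1^2/m)^{1/3}$ gives
$$W\le65\,(m\Lambda^2\Delta_1)^{1/3}.$$
Since $\Lambda=240\cdot18^3\,\ell^4\Delta_1$, the right side is an absolute constant times $m^{1/3}\ell^{8/3}\Delta_1$. Substituting $\Delta_1=\Delta+e^{-\ell}$ proves the theorem. ∎

## VI. Conclusions

We have studied how well one mechanism with bounded maximal leakage serves several analysts who remap its output under Hamming distortion. Two analysts can always share a mechanism at no cost. Three can each keep five sixths of their optimal accuracy, and no larger fraction can be guaranteed. With $m$ analysts, the worst-case fraction approaches $1-1/e$ at the rate $m^{-1/3}$, up to logarithmic factors.

Theorem 4 also shows when knowing the priors improves the order of the advantage over $1-1/e$. Up to logarithmic factors, this happens exactly when $m$ is smaller than $\min\{e^\gamma,ne^{-\gamma}\}^3$. For larger $m$, one of the two prior-independent mechanisms of Section IV-B already attains the optimal order. Our upper and lower bounds on the term in $m$ differ by a factor of order $(\log m)^3$, and we have not determined the correct logarithmic factor.
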